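# Short Proofs of the Upper and Lower Bounds for Complete Linkage in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete linkage builds a hierarchical clustering of a finite metric space by always performing a merge that creates a cluster of least radius or least diameter. Arutyunova, Großwendt, Röglin, Schmidt and Wargalla proved that its $k$-clustering is within a factor of $O(k)$ of the optimum for the radius and $O(k^2)$ for the diameter, and that it can lose a factor of $\Omega(k)$ for both. We give short, self-contained proofs of all these results. For the lower bound, one explicit metric handles both objectives and every tie-breaking rule. For the radius, one recurrence leads to the factor $6k-2$. For the diameter, we obtain $k^{\log_2 3}\le k^2$ by removing the computed clusters one at a time, without following the merges that produced them.

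**Keywords and phrases** Hierarchical Clustering, Complete Linkage, $k$-Center, $k$-Diameter

## 1 Introduction

A *$k$-clustering* divides a finite metric space into $k$ clusters. In the *$k$-center* problem its cost is the largest radius of a cluster, and in the *$k$-diameter* problem it is the largest diameter. When $k$ is not known in advance, one often computes a *hierarchical clustering*, a nested sequence containing a $k$-clustering for every $k$. *Complete linkage* does this greedily: beginning with singletons, it keeps merging two clusters whose union is cheapest. We are interested in how much its $k$-clustering can cost compared with an optimal one.

**Related work.** For norms on $\mathbb R^d$ with $d$ fixed, Ackermann et al. [1] proved an approximation factor of $O(\log k)$, which Großwendt and Röglin [8] reduced to $O(1)$. For general metrics, Dasgupta and Long [6] gave a lower bound of $\Omega(\log k)$. Arutyunova et al. [2] raised it to $\Omega(k)$ and proved upper bounds of $O(k)$ for the radius and $k^2$ for the diameter. Their journal version [3] improves the last bound to $O(k^{\log_2 3})$.

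The simplest earlier proof for the diameter that we know is due to Dasgupta and Laber [5, Theorem 3.3]. It gives the factor $k^{\log_2 3}$, even relative to the smallest *average* diameter of a $k$-clustering. With a considerably more involved argument, they also reach $k^{1.30}$ relative to the usual optimum for $k>4$. For the lower bound and the linear radius bound, we know of no simpler proofs than those in [2].

**Our Results.** We reprove all the main results of [2] on complete linkage, with equal or better bounds.

- There is an instance with optimal cost $1$ on which complete linkage can reach diameter $k$ and radius at least $\lfloor k/2\rfloor+1$. At an arbitrarily small loss in the ratio, this happens however ties are broken (Theorem 1; compare [2, Theorem 2 and Appendix B]).
- For the radius, the approximation factor is at most $6k-2$ (Theorem 5; compare [2, Theorem 9]).
- For the diameter, it is at most $k^{\log_2 3}$ (Theorem 8; compare [2, Theorem 17]).

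The last proof also yields the average-diameter bound of [5]. It does not yield their exponent $1.30$.

**Techniques.** The lower bound in [2] uses shortest paths in a recursively built graph. The two objectives are analyzed separately, and two further graphs are needed to remove ties. We keep the points, levels, centers and merge order of that construction, but define a new metric by a formula. No paths have to be analyzed, one induction serves both objectives, and one additive term removes the harmful ties.

For the radius, [2] recursively classifies clusters as active or inactive and counts each kind separately. This leaves at most $2^k+4k^2+k$ clusters at cost $O(k)$, and a halving argument then reduces their number to $k$. We use the same two geometric observations: clusters with nearby centers are cheap to merge, and a cluster cannot grow much without hitting a new optimal cluster. However, at stage $j$ we count only the clusters that hit at most $j$ optimal clusters. This number stays below $2k$, and at stage $k$ it includes every cluster. The classification and the exponential intermediate bound disappear.

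For the diameter, both [2] and [5] maintain an auxiliary structure while the algorithm runs. In [2] it is a sequence of labeled graphs. In [5] it is a forest of families of clusters, updated by a case distinction after every merge. We instead use a fact about metric spaces that does not mention the algorithm: some union of optimal clusters has small diameter and is farther from all other points than that diameter. Such a set lies inside one computed cluster. Removing that cluster eliminates an entire optimal cluster, which can happen at most $k$ times. The numerical estimate behind the exponent $\log_2 3$ is the one used in [5]. That linkage methods recover well-separated sets is classical; see [7, 4]. The new step is to apply this fact to what remains after each removal, which replaces the auxiliary structures.

## 2 Preliminaries

Let $(P,\operatorname{dist})$ be a metric space with $n$ points. For nonempty $C\subseteq P$ put
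$$\operatorname{diam}(C)=\max_{x,y\in C}\operatorname{dist}(x,y),\qquad \operatorname{rad}(C)=\min_{c\in C}\max_{x\in C}\operatorname{dist}(c,x).$$
A point $c$ attaining the minimum is a *center* of $C$. We write $\operatorname{cost}(C)$ for whichever objective is under discussion. The cost of a clustering is the largest cost of its clusters, and $\mathscr O_k$ denotes a $k$-clustering of least cost. Given a clustering $\mathscr O$, we write $\mathscr O_C=\{O\in\mathscr O\mid O\cap C\neq\emptyset\}$ for its clusters that are *hit* by $C$.

A *run* of complete linkage is a sequence $\mathscr C_n,\dots,\mathscr C_1$ in which $\mathscr C_n$ consists of singletons and $\mathscr C_{t-1}$ results from merging two clusters $A,B\in\mathscr C_t$ that minimize $\operatorname{cost}(A\cup B)$. We call this value the cost of the merge. Ties may be broken arbitrarily.

As in [8, 2], we index a run by cost. For $x\ge0$, let $\mathscr H_x$ be the clustering just before the first merge of cost greater than $x$, or $\{P\}$ if there is no such merge. Three properties follow directly.

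- **(H1)** Each cluster of $\mathscr H_x$ costs at most $x$, and the union of any two of its clusters costs more than $x$.
- **(H2)** If $x\le y$, then each cluster of $\mathscr H_y$ is a union of clusters of $\mathscr H_x$.
- **(H3)** If $|\mathscr H_x|\le k$, then $\operatorname{cost}(\mathscr C_k)\le x$, since all merges leading to $\mathscr C_k$ cost at most $x$.

## 3 Lower Bounds for Complete Linkage

We treat both objectives on the same instance.

▶ **Theorem 1.** *For every integer $k\ge1$ and every $\varepsilon\ge0$ there is a metric space on which $1\le\operatorname{cost}(\mathscr O_k)\le1+\varepsilon k$ for both objectives, while complete linkage has a run with*

1. *$\operatorname{cost}(\mathscr C_k)\ge k$ when it minimizes the diameter,*
2. *$\operatorname{cost}(\mathscr C_k)\ge\lfloor k/2\rfloor+1$ when it minimizes the radius.*

*If $\varepsilon>0$, these bounds hold for every run.*

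The points are the words $x=x_1\cdots x_k$ in $P=\{0,\dots,k\}\times\{0,1\}^{k-1}$. The *level* of $x$ is $x_2+\dots+x_k$. Let $\delta(x,y)$ be the absolute difference between the levels of $x$ and $y$, and let $h(x,y)$ be $k$ minus the length of their longest common prefix. Define
$$d(x,y)=\min\{h(x,y),\ \delta(x,y)+1\},\qquad \operatorname{dist}=d+\varepsilon h.$$

▶ **Lemma 2.** *The function $\operatorname{dist}$ is a metric.*

**Proof.** The function $h$ is a metric with $h(x,z)\le\max\{h(x,y),h(y,z)\}$, so only the triangle inequality for $d$ needs checking. Two words differ in at most $h$ positions. Hence $\delta\le h$, and therefore $\delta\le d$. Exchanging $x$ and $z$ if necessary, assume $h(x,z)\le h(y,z)$. Then
$$d(x,z)\le\min\{h(y,z),\ \delta(x,y)+\delta(y,z)+1\}\le\delta(x,y)+d(y,z)\le d(x,y)+d(y,z).\quad ◀$$

For $0\le j\le k-1$, a *block of height $j$* is the set of all words with a given prefix of length $k-j$. Its levels are $j+1$ consecutive integers. If $j\ge1$, it is the union of two blocks of height $j-1$, its *halves*. For disjoint blocks $A$ and $B$, the function $h$ takes a single value $h(A,B)$ on $A\times B$, and this value exceeds both heights.

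For $1\le j\le k$, put $r_j=j$ if the objective is the diameter and $r_j=\lfloor j/2\rfloor+1$ if it is the radius. In both cases $r_j\le j$.

▶ **Lemma 3.** *A block of height $j\ge1$ costs at most $r_j+\varepsilon j$.*

**Proof.** Inside the block we have $d\le h\le j$, which settles the diameter. For the radius, let $w$ be the prefix of the block and take $c=w\,1^{j-r_j}\,0^{r_j}$. The word $y=w\,1^j$ has $h(c,y)=r_j$. Every other word $y$ of the block has between $0$ and $j-1$ ones after $w$, so
$$\delta(c,y)\le\max\{j-r_j,\ r_j-1\}=r_j-1.$$
In either case $d(c,y)\le r_j$. ◀

▶ **Lemma 4.** *Let $1\le j\le k$. If $A$ and $B$ are disjoint blocks of height at least $j-1$, then $\operatorname{cost}(A\cup B)\ge r_j+\varepsilon h(A,B)$.*

**Proof.** We have $h(A,B)\ge j\ge r_j$. Thus any $x\in A$ and $y\in B$ with $\delta(x,y)\ge r_j-1$ are at distance at least $r_j+\varepsilon h(A,B)$.

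For the diameter, take a point $x$ of lowest level in $A\cup B$, say $x\in A$. A point $y$ of highest level in $B$ has $\delta(x,y)\ge j-1=r_j-1$.

For the radius, take a center $x$ of $A\cup B$, say $x\in A$. The lowest or the highest level of $B$ differs from the level of $x$ by at least $\lceil (j-1)/2\rceil=r_j-1$. ◀

**Proof of Theorem 1.** The $k$ levels form a clustering of cost at most $1+\varepsilon k$. Every $k$-clustering costs at least $1$, since $|P|>k$ and distinct points are at distance at least $1$.

Let $1\le j\le k-1$, and suppose the current clustering consists of blocks of heights $j-1$ and $j$, not all of height $j$. Then it contains both halves of some block of height $j$. By Lemma 3, merging them costs at most $r_j+\varepsilon j$. Any two current clusters $A,B$ satisfy $h(A,B)\ge j$, with equality only if they are the halves of a block of height $j$. By Lemma 4, merging such halves is therefore a cheapest choice. If $\varepsilon>0$, every other kind of merge is strictly more expensive.

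The singletons are the blocks of height $0$. By induction, complete linkage can, and for $\varepsilon>0$ must, build all blocks of height $1$, then all blocks of height $2$, and so on. It arrives at the $k+1$ blocks of height $k-1$. The next merge produces $\mathscr C_k$ and costs at least $r_k$ by Lemma 4. ◀

## 4 Upper Bounds for Complete Linkage

From now on, the metric space, the run and $k\in\{1,\dots,n\}$ are arbitrary.

### 4.1 An Upper Bound for Radius-Based Cost

▶ **Theorem 5.** *If complete linkage minimizes the radius, then $\operatorname{cost}(\mathscr C_k)\le(6k-2)\operatorname{cost}(\mathscr O_k)$.*

Write $\mathscr O=\mathscr O_k$. If $\operatorname{cost}(\mathscr O)=0$, then $k=n$ and the claim is trivial. Otherwise we scale the metric so that $\operatorname{cost}(\mathscr O)=\frac12$. Points of the same optimal cluster are then at distance at most $1$.

We start with a pigeonhole argument from [1] and [2, Lemma 10].

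▶ **Lemma 6.** *For $x\ge0$, at most $k$ clusters of $\mathscr H_{x+1}$ have radius at most $x$.*

**Proof.** Otherwise two of them have centers in the same optimal cluster. Their union lies within distance $x+1$ of either center, contradicting (H1). ◀

▶ **Lemma 7.** *The clustering $\mathscr H_{2k}$ has fewer than $2k$ clusters.*

**Proof.** Let $m_j$ be the number of clusters $C\in\mathscr H_{2j}$ with $|\mathscr O_C|\le j$. Then $m_0=0$ and $m_k=|\mathscr H_{2k}|$.

Let $j\ge1$, and consider a cluster $C$ counted by $m_j$ with $\operatorname{rad}(C)>2j-1$. By (H2) it is a union of clusters $D\in\mathscr H_{2j-2}$. Each such $D$ hits fewer optimal clusters than $C$ does. Otherwise every point of $C$ would be within distance $1$ of a point of $D$, giving
$$\operatorname{rad}(C)\le\operatorname{rad}(D)+1\le2j-1.$$
In particular $D\ne C$. So $C$ contains at least two clusters counted by $m_{j-1}$, and there are at most $m_{j-1}/2$ such clusters $C$. By Lemma 6, $m_j$ counts at most $k$ other clusters. Hence
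$$m_j\le k+\frac{m_{j-1}}2,$$
and $m_j<2k$ follows by induction. ◀

**Proof of Theorem 5.** If $|\mathscr H_{x+1}|>k$, then $\mathscr H_{x+1}$ contains a cluster of radius greater than $x$ by Lemma 6, and so $|\mathscr H_x|>|\mathscr H_{x+1}|$. Suppose that $|\mathscr H_{3k-1}|\ge k+1$. Applying this observation $k-1$ times gives $|\mathscr H_{2k}|\ge2k$, contrary to Lemma 7. Thus $|\mathscr H_{3k-1}|\le k$, and (H3) yields
$$\operatorname{cost}(\mathscr C_k)\le3k-1=(6k-2)\operatorname{cost}(\mathscr O).\quad ◀$$

### 4.2 An Upper Bound for Diameter-Based Cost

Put $p=\log_3 2$, so that $3^p=2$ and $1/p=\log_2 3$.

▶ **Theorem 8.** *If complete linkage minimizes the diameter, then every $k$-clustering $\mathscr O$ satisfies*
$$\operatorname{cost}(\mathscr C_k)\le T:=\Big(\sum_{O\in\mathscr O}\operatorname{diam}(O)^p\Big)^{1/p}.$$
*In particular, $\operatorname{cost}(\mathscr C_k)\le k^{\log_2 3}\operatorname{cost}(\mathscr O_k)\le k^2\operatorname{cost}(\mathscr O_k)$.*

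Since $t\mapsto t^p$ is concave, $T$ is at most $k^{\log_2 3}$ times the average diameter of the clusters in $\mathscr O$. So the theorem also contains [5, Theorem 3.3].

Call a nonempty set $S\subseteq Q$ *isolated in $Q$* if $\operatorname{dist}(x,y)>\operatorname{diam}(S)$ for all $x\in S$ and $y\in Q\setminus S$. In particular, $Q$ is isolated in itself.

▶ **Lemma 9.** *Let $Q\subseteq P$ be partitioned into nonempty parts $Q_1,\dots,Q_m$, where $m\ge1$. Then some union $S$ of parts is isolated in $Q$ and satisfies $\operatorname{diam}(S)^p\le\sum_i\operatorname{diam}(Q_i)^p$.*

**Proof.** We use induction on $m$. Let $B$ be a part of smallest diameter $b$. If $B$ is isolated, as it is when $m=1$, take $S=B$. Otherwise another part $A$, of diameter $a\ge b$, has a point within distance $b$ of a point of $B$. Then $\operatorname{diam}(A\cup B)\le a+2b$, and concavity gives
$$(a+2b)^p-a^p\le(3b)^p-b^p=b^p.$$
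Replacing $A$ and $B$ by their union therefore does not increase the sum, and the induction hypothesis applies. ◀

**Proof of Theorem 8.** Let $Q$ be any nonempty union of clusters of $\mathscr H_T$. We claim that one of these clusters contains all of $O\cap Q$ for some $O\in\mathscr O_Q$.

Apply Lemma 9 to the parts $O\cap Q$ with $O\in\mathscr O_Q$. We get a set $S$ that is isolated in $Q$, contains one of the parts, and has diameter $s\le T$. Consider a cluster of $\mathscr H_s$ that meets $S$. It lies in $Q$ by (H2) and has diameter at most $s$, so by isolation it lies in $S$. Two such clusters would have a union of diameter at most $s$, which (H1) forbids. Hence $S$ is itself a cluster of $\mathscr H_s$. By (H2) it lies in a single cluster $C\subseteq Q$ of $\mathscr H_T$, which proves the claim.

Now start with $Q=P$ and repeatedly remove such a cluster $C$ from $Q$. Each removal decreases $|\mathscr O_Q|$, so $Q$ is empty after at most $k$ removals. Thus $|\mathscr H_T|\le k$, and (H3) gives $\operatorname{cost}(\mathscr C_k)\le T$. ◀
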